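# An overlap modulus and a comparison theorem for classification with classes of small dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the regression function $\eta$ of a binary classification problem lies in a known class, while the feature distribution is arbitrary. The distance and the dimension of Horváth and Lugosi rest on the principle that only the behavior of the class near the level $1/2$ is relevant. We ask whether the minimax excess risk obeys this principle: is it preserved when each $2\eta-1$ is multiplied by a function bounded away from zero and infinity? We work on a countable feature space containing a point at which all the regression functions equal $1/2$. For every class of bounded dimension, and in particular for every class of finite VC dimension, a new modulus determines the minimax risk up to a power of $\log n$. This covers all rates between $n^{-1/2}$ and $n^{-1}$, and gives a positive answer for these classes. If the dimension grows subpolynomially in the inverse scale, the same holds up to a factor $n^{o(1)}$. For every polynomial growth bound we construct a counterexample, in which the risks differ by a power of $n$ for infinitely many $n$.

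## 1 Introduction

Let $(X,Y)$ be a random pair with values in $\mathcal X\times\{-1,1\}$. We describe its law by the distribution $\mu$ of $X$ and the function
$$f(x)=\mathbf E\{Y|X=x\}=2\eta(x)-1,\qquad\text{where }\eta(x)=\mathbf P\{Y=1|X=x\}.$$
The level $1/2$ of $\eta$ is thus the level $0$ of $f$. The error probability of a classifier $g:\mathcal X\to\{-1,1\}$ exceeds the Bayes risk $L^*$ by
$$L(g)-L^*=\int (gf)_-\,d\mu,$$
where $z_+$ and $z_-$ denote the positive and negative parts of $z$.

Suppose that $f$ belongs to a known class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. A rule $g_n$, possibly randomized, is built from $n$ independent copies of $(X,Y)$. The minimax risks for unknown and for known $\mu$ are
$$R_n(\mathcal F)=\inf_{g_n}\sup_{\mu}\sup_{f\in\mathcal F}\big(\mathbf EL(g_n)-L^*\big),\qquad R_n^\circ(\mathcal F)=\sup_\mu\inf_{g_n}\sup_{f\in\mathcal F}\big(\mathbf EL(g_n)-L^*\big).$$
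Clearly $R_n^\circ\le R_n$. We take $\mathcal X$ countable, which is used only to make the rules measurable. A point $x_0$ is *neutral* if $f(x_0)=0$ for all $f\in\mathcal F$. Our lower bounds place unused probability mass at such a point. Logarithms are natural, and $c,C$ denote positive absolute constants unless we say otherwise.

Horváth and Lugosi [10] studied this model by means of coverings, or skeletons, in the distance
$$\int I_{\{g\ne\bar g\}}\,|f-\bar f|\,d\mu, \tag{1}$$
where $g,\bar g$ are the Bayes classifiers of $f,\bar f$. They also introduced a dimension $D_\gamma$, which counts shattered sets only near the decision level. We use the following version. Let $V_\gamma$ be the largest size of a set on which every sign pattern is realized by some $f\in\mathcal F$ with $|f|\ge\gamma$ on that set. The definitions give $V_{2\gamma}\le D_\gamma\le V_\gamma$, and $V_\gamma$ is at most the VC dimension of the induced classifiers.

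Multiply each $f\in\mathcal F$ by its own function with values in $[1/2,2]$. The Bayes classifiers stay the same. Excess risks, the distance (1) and the scale in $V_\gamma$ change by at most a factor of two. The information in the labels, however, may change completely, since the magnitude of $f$ at one point may reveal its sign at another. *Can the minimax risk tell the two classes apart?*

To answer this question we determine the risk itself. Section 2 introduces a modulus $\omega$ and shows that, for classes with a neutral point and bounded $V_\gamma$, both $R_n$ and $R_n^\circ$ equal $\omega(n)$ up to logarithmic factors. Section 3 deduces a comparison theorem, and shows that no polynomial bound on $V_\gamma$ is sufficient for it.

Yang [13] found minimax rates for classes so rich that classification is as hard as regression. Rates faster than $n^{-1/2}$ are known under margin conditions; see Massart and Nédélec [12], Audibert and Tsybakov [4], and Zhivotovskiy and Hanneke [14]. Bousquet and Zhivotovskiy [6] obtain them by allowing abstention. Sharp worst-case bounds in terms of a dimension were recently proved for related problems by Alon, Hanneke, Moran and Waknine [3] and by Zou [15]. A dimension alone cannot decide our question, since every exponent between $1/2$ and $1$ already occurs in dimension one. We know of no earlier result that gives the rate for an arbitrary class $\mathcal F$ of finite VC dimension.

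## 2 The overlap modulus

All priors on $\mathcal F$ are finitely supported. For a prior $\nu$, put
$$r_\nu(x)=\min\big(\mathbf E_\nu f_+(x),\ \mathbf E_\nu f_-(x)\big).$$
This is the Bayes excess risk at $x$ of a statistician who has no data.

**Definition 1** *For $t>0$, the* overlap modulus *$\omega(t)=\omega_{\mathcal F}(t)$ is the supremum of $\int r_\nu\,d\mu$ over all priors $\nu$ and all finitely supported measures $\mu$ of total mass at most one such that*
$$\mathbf E\exp\Big(t\int|f|\,|f'|\,d\mu\Big)\le2, \tag{2}$$
*where $f,f'$ are independent with law $\nu$.*

Describing rates by a modulus follows Donoho and Liu [7]. Exponential moments of overlaps come from the second moment method for testing; see Ingster and Suslina [11] and Addario-Berry, Broutin, Devroye and Lugosi [1]. The absolute values in (2) forbid any cancellation between signs, and this makes $\omega$ insensitive to bounded multipliers.

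We have
$$\omega(t)\text{ is nonincreasing},\qquad t\,\omega(t)\text{ is nondecreasing},\qquad \omega(t)\le\tfrac12\min(1,t^{-1/2}). \tag{3}$$
The second property follows by scaling $\mu$. For the third, note that $r_\nu\le\mathbf E|f|/2$, and that (2) gives $t\int(\mathbf E|f|)^2d\mu\le\log2$ by Jensen's inequality.

**Theorem 1** *Let $n\ge3$ and $1/n\le\gamma\le1$, and suppose that $d=\max(V_\gamma,1)$ is finite. Then*
$$R_n(\mathcal F)\le C\,\omega\Big(\frac n{d\log^6n}\Big)\log n+C\gamma\log^2n.$$
*For every class with a neutral point,*
$$R_n^\circ(\mathcal F)\ge\frac{c\,\omega(n)}{\log(2/\omega(n))},$$
*where the right-hand side is zero if $\omega(n)=0$.*

**Corollary 1** *Suppose that $\mathcal F$ has a neutral point and $\sup_\gamma V_\gamma<\infty$. Then, with constants depending on $\mathcal F$, for all $n\ge3$,*
$$\frac{c\,\omega(n)}{\log n}\le R_n^\circ(\mathcal F)\le R_n(\mathcal F)\le C\,\omega(n)\log^7n.$$
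*If we only assume $V_\gamma\le\gamma^{-o(1)}$ as $\gamma\to0$, the same holds with $n^{o(1)}$ in place of $\log^7n$.*

Both statements are proved in Section 4. Without a neutral point, the lower bound of Theorem 1 holds for $\max_{0\le k\le n}(k+1)R_k^\circ/n$ in place of $R_n^\circ$.

Inserting $\omega(t)\le t^{-1/2}$ in Theorem 1 gives $\gamma+\sqrt{d/n}$ up to logarithms. This is the order stated in [10] when $L^*$ is not small. The following examples show what the modulus adds.

**Example 1.** Let $1/2\le\alpha\le1$ and $\mathcal X=\{0,1,2,\dots\}$. Put $f(0)=0$ and $f(j)=2^{-j}$ for $j\ge1$, and let $\mathcal F=\{f,-f^{2\alpha}\}$. Let $t\ge1$. The uniform prior and a unit mass at the first $j\ge1$ with $t4^{-j}\le\log2$ give $\omega(t)\ge ct^{-\alpha}$.

Conversely, if $\nu\{f\}<1/t$, then $r_\nu\le1/t$. Otherwise (2) gives $t\int f^2d\mu\le\log(2t^2)$, and so $\int r_\nu\,d\mu\le(\log(2t^2)/t)^\alpha$. The minimax rate is therefore $n^{-\alpha}$ up to logarithms. □

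**Example 2.** Let $\mathcal X=\mathbb N^2\cup\{x_0\}$. Let $\mathcal F$ consist of the functions $I_A$ with $A$ contained in a row, and the functions $-I_A$ with $A$ contained in a column. Then $\eta$ takes only the values $0,1/2,1$, and $V_\gamma=1$ for $\gamma\le1$. We claim that the minimax rate is $n^{-3/4}$ up to logarithms.

Let $t=m^2$ and let $\mu$ be uniform on an $m\times m$ grid. Choose one of its $2m$ rows and columns at random, and put each of its points in $A$ independently with probability $1/(2\sqrt m)$. Then $\mathbf Ee^{|A\cap A'|}\le e^{(e-1)/4}<2$, so $\omega(t)\ge t^{-3/4}/4$.

Conversely, assume (2) with $t\ge1$, and put $M=t\mu$ and $K=\log(2t^2)$. Let $p_i$ and $q_j$ be the prior probabilities of row $i$ and column $j$. Write $\mathbf Ef_+(i,j)=p_ia_{ij}$ and $\mathbf Ef_-(i,j)=q_jb_{ij}$. Points with $r_\nu<1/t$ contribute at most $1$ to $\int r_\nu\,dM$. At every other point $(i,j)$, condition (2) and Jensen's inequality show that $M_{ij}$, $\sum_lM_{il}a_{il}^2$ and $\sum_lM_{lj}b_{lj}^2$ are at most $K$. Hölder's inequality over these points gives
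$$\sum M\sqrt{pq\,ab}\le\Big(\sum Mpa^2\Big)^{1/4}\Big(\sum Mqb^2\Big)^{1/4}\Big(\sum M\sqrt{pq}\Big)^{1/2}\le K^{1/2}(Kt)^{1/4}.$$
Hence $t\,\omega(t)\le1+K^{3/4}t^{1/4}$, which proves the claim.

Priors with two atoms give only $O(1/t)$ here, because the heavier atom must satisfy $t\mu(A)\le\log8$. So $\omega$ cannot be replaced by its two-point version. □

Our proofs do not use the bounds of [10], and our skeleton may contain classifiers not induced by $\mathcal F$. This freedom is needed. The class of all functions with values in $\{-\delta,1\}$ has $D_\gamma=0$ for $\gamma>\delta$, yet its empirical covering numbers in (1) are exponential in the sample size. Thus Theorem 2 of the manuscript [10] does not hold as stated. We use a theorem of Alon, Hanneke, Holzman and Moran [2] in its place.

## 3 Equivalent classes

**Definition 2** *Two classes are* $\kappa$-equivalent *if every member of either class has the form $wf$, where $f$ belongs to the other class and $w:\mathcal X\to[1/\kappa,\kappa]$. The multiplier $w$ may depend on the member.*

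A class is $1/\tau$-equivalent to its truncation to $[-\tau,\tau]$, for $0<\tau\le1$. The logit and probit models built from the same score functions are equivalent with an absolute constant $\kappa$.

For a fixed $\mu$, equivalent classes can have very different risks. Let $\mu$ be uniform on two points, and let the class consist of the vectors $(n^{-1/2},1)$ and $(-n^{-1/2},1/2)$. The risk is exponentially small in $n$, but truncation at $1/2$ raises it to order $n^{-1/2}$. Once the worst case over $\mu$ is taken, this cannot happen in classes of small dimension.

**Corollary 2** *Let $\mathcal F$ and $\mathcal G$ be $\kappa$-equivalent classes with a neutral point. If $\sup_\gamma V_\gamma(\mathcal F)<\infty$, then the four risks*
$$R_n(\mathcal F),\quad R_n^\circ(\mathcal F),\quad R_n(\mathcal G),\quad R_n^\circ(\mathcal G)$$
*agree within a factor $O(\log^8n)$. If $V_\gamma(\mathcal F)\le\gamma^{-o(1)}$, they agree within a factor $n^{o(1)}$.*

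Indeed, $V_\gamma(\mathcal G)\le V_{\gamma/\kappa}(\mathcal F)$. Transporting a prior from $\mathcal G$ to $\mathcal F$ and using (3) gives
$$\omega_{\mathcal G}(t)\le\kappa\,\omega_{\mathcal F}(t/\kappa^2)\le\kappa^3\omega_{\mathcal F}(t).$$
The same holds with the classes exchanged, so Corollary 1 applies.

The subpolynomial growth condition cannot be relaxed to any polynomial one.

**Theorem 2** *For every integer $k\ge0$ there are $2$-equivalent classes $\mathcal F,\mathcal G$ with a neutral point, both satisfying $V_\gamma\le8\gamma^{-2/(k+1)}$, such that for some $c_k>0$ and infinitely many $n$,*
$$R_n^\circ(\mathcal F)\ge c_k\,\frac{n^{1/(8+4k)}}{\log^6n}\,R_n(\mathcal G)>0.$$

The proof is in Section 5. For $k=0$ it gives $R_n^\circ(\mathcal F)\ge cn^{-5/8}/\log n$ and $R_n(\mathcal G)\le Cn^{-3/4}\log^5n$ along a subsequence. Consequently, no quantity that equivalence preserves up to constants can determine the minimax risk of all classes, at all sample sizes, within a factor $n^{o(1)}$.

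These results have some limits. The powers of $\log n$ have not been optimized. The rule behind Theorem 1 comes from the minimax theorem, and we make no claim about its running time. Finally, Theorem 2 concerns a subsequence of sample sizes. We do not decide whether two equivalent classes of polynomial dimension can have different values of $\limsup_n\log R_n/\log n$.

## 4 Proof of Theorem 1

The lower bound is the second moment method, applied separately at each test point.

**Lemma 1** *Let $x_0$ be a neutral point, and let $f_0$ be any function with $|f_0|\le1/2$ and $f_0(x_0)=0$. Suppose that a prior $\nu$ and a finitely supported measure $\mu$ of mass at most one satisfy*
$$\mathbf E\exp\Big(n\int|f-f_0|\,|f'-f_0|\,d\mu\Big)\le2,\qquad a=\int r_\nu\,d\mu>0.$$
*Then $R_n^\circ(\mathcal F)\ge ca/\log(2/a)$.*

**Proof.** The set $E=\{x:r_\nu(x)\ge a/2\}$ satisfies $\int_Er_\nu\,d\mu\ge a/2$. For $x\in E$, let $\nu_{x,\pm}$ have density $f_\pm(x)/\mathbf E_\nu f_\pm(x)\le2/a$ with respect to $\nu$.

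Put $\beta=1/(10\log(8/a^2))$. As feature distribution take $\beta\mu$, with the remaining mass at $x_0$. Let $P_f$ be the law of the sample, and let $P_{x,\pm}$ be its mixture under $\nu_{x,\pm}$. For $f,f'$ independent with law $\nu_{x,\pm}$,
$$\begin{aligned}
1+\chi^2(P_{x,\pm},P_{f_0})&=\mathbf E\Big(1+\beta\int\frac{(f-f_0)(f'-f_0)}{1-f_0^2}\,d\mu\Big)^n\\
&\le\mathbf E\exp\Big(2\beta n\int|f-f_0|\,|f'-f_0|\,d\mu\Big)\le(8/a^2)^{2\beta}<5/4.
\end{aligned}$$
The second inequality uses Jensen's inequality and the density bound. Both mixtures are therefore within total variation distance $1/4$ of $P_{f_0}$. The $\nu$-average loss of any rule at $x$ is
$$\mathbf E_\nu f_+(x)\,P_{x,+}\{g_n(x)=-1\}+\mathbf E_\nu f_-(x)\,P_{x,-}\{g_n(x)=1\}\ge r_\nu(x)/2.$$
Integration gives $R_n^\circ\ge\beta a/4$. □

Without a neutral point, use the distribution $\mu/\mu(\mathcal X)$ and $k=\lfloor\beta n\mu(\mathcal X)\rfloor$ observations. The same calculation gives $(k+1)R_k^\circ\ge\beta na/4$, as asserted after Corollary 1.

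For the upper bound, we first use the data to reach a prior with subgaussian tails. From that prior we then extract a pair $(\nu,\mu)$ satisfying (2).

Put $N=n+1$ and $\Lambda=C_0\log^3N$, where $C_0$ is a large absolute constant. Given at most $N$ points $x_i$, possibly repeated, we identify $f$ with the vector of values $f_i=f(x_i)$. Norms and inner products are Euclidean, and $\|\cdot\|_J$ is the norm of the restriction to $J$. A prior $\pi$ with mean vector $m$ is *concentrated* on these points if
$$\pi\big\{\langle u,f-m\rangle>\sqrt{\Lambda(s+\log N)}\big\}\le e^{-s}\qquad\text{for all }\|u\|=1,\ s\ge0. \tag{4}$$
After conditioning on an event $E$, the bound (4) holds with $\log(N/\pi(E))$ in place of $\log N$. Choosing $u$ in the direction of $\mathbf E\{f|E\}-m$ and integrating the tail, we obtain
$$\|\mathbf E\{f|E\}-m\|^2\le\Lambda\big(1+\log(N/\pi(E))\big). \tag{5}$$

The next lemma uses the leave-one-out argument of Haussler, Littlestone and Warmuth [9], and penalized least squares as in Barron, Birgé and Massart [5]. Decompositions that trade entropy for concentration appear in Eldan [8]. Here the pieces have to be both subgaussian and identifiable from the labels.

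**Lemma 2** *For every class $\mathcal F$ and every $n\ge3$,*
$$R_n(\mathcal F)\le\frac CN\Big(1+\sup\sum_ir_\pi(x_i)\Big),$$
*where the supremum is over all sequences of at most $N$ points and all priors concentrated on them.*

**Proof.** *Step 1: reduction to a prior.* Fix $x_1,\dots,x_N$ and consider the following game. Nature chooses $f$. The labels $Y_i$ are independent with means $f_i$, and an index $I$ is chosen uniformly. The statistician sees $I$ and all labels except $Y_I$, announces a sign $g$, and loses $(gf_I)_-$.

Arrange the training points and the test point in a fixed order of $\mathcal X$, breaking ties at random. By exchangeability, $R_n$ is at most the supremum of the values of these games. The statistician has finitely many pure strategies. By the minimax theorem, it suffices to bound the Bayes risk for each prior $\pi$.

Put $j_0=\lceil4\log_2N\rceil$ and $p=1/(2j_0)$. We start with all $N$ indices and run $j_0$ rounds. In each round, every remaining index is dropped independently with probability $p$, and the labels of the dropped indices are revealed. At the end we announce signs $g_i$ on the set $J_*$ of survivors.

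Each index survives with probability at least $1/2$. Running this procedure conditionally on $I\in J_*$ is a strategy in the game, and its risk is at most
$$\frac2N\,\mathbf E\sum_{i\in J_*}(g_if_i)_-. \tag{6}$$

*Step 2: a potential.* Let $\pi$ be a prior with mean $m$, let $J$ be a set of indices, and let $\lambda>0$. Define
$$\Delta_\lambda(\pi,J)=\sup\mathbf E\big\{\|f-m\|_J^2-\|f-v_W\|_J^2-\lambda K_W\big\}. \tag{7}$$
The supremum is over finite-valued random variables $W$ jointly distributed with $f$, vectors $v_w$, and numbers $K_w$ with $\sum_we^{-K_w}\le1$.

For given $v$ and $K$, the best $W$ is a function of $f$. For given $W$, the best choices are $v_w=\mathbf E\{f|W=w\}$ and $K_w=-\log\mathbf P\{W=w\}$. Hence the supremum is attained by a partition of the support of $\pi$. Fix an optimal partition and put $G_\lambda(\pi,J)=\mathbf E\|v_W-m\|_J^2$. With $H$ denoting entropy,
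$$0\le\Delta_\lambda=G_\lambda-\lambda H(W)\le G_\lambda\le N. \tag{8}$$

*Step 3: one round.* Let $J$ be the current index set and $\pi$ the current prior. Vectors in this step are restricted to $J$. Put $\delta=p/4$ and suppose that $\lambda\ge64/p^3$. Take the optimizer of (7), and set
$$u_w=v_w-m,\qquad Q_w=\|u_w\|^2+\lambda K_w,\qquad S_w=2\langle f-m,u_w\rangle-Q_w.$$
Then $\mathbf ES_W=\Delta_\lambda$, and $\mathbf EQ_W\le2G_\lambda$ by (8).

Let $Z_i=Y_i/p$ if $i$ is dropped in this round, and $Z_i=0$ otherwise. Put $\xi=Z-f$. We choose $\widehat W$ to maximize the observable quantity
$$2\langle Z-m,u_w\rangle-(1+\delta)Q_w=S_w+\big(2\langle\xi,u_w\rangle-\delta Q_w\big). \tag{9}$$

Given $f$, the $\xi_i$ are independent and centered, with $|\xi_i|\le2/p$ and $\mathbf E\xi_i^2\le1/p$. The coordinates of $u_w$ lie in $[-2,2]$. Put $\theta=1/(\delta\lambda)$, so that $4\theta/p\le\delta\le1/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
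$$\mathbf E\exp\big(\theta(2\langle\xi,u_w\rangle-\delta Q_w)\big)\le\exp\big((4\theta^2/p-\theta\delta)\|u_w\|^2-K_w\big)\le e^{-K_w}.$$
Summing over $w$ and using Jensen's inequality, we get $\mathbf E\max_w(2\langle\xi,u_w\rangle-\delta Q_w)\le0$. Also $\mathbf E\langle\xi,u_W\rangle=0$. Comparing (9) at $\widehat W$ and at $W$ therefore gives
$$\mathbf ES_{\widehat W}\ge\Delta_\lambda(\pi,J)-2\delta G_\lambda(\pi,J). \tag{10}$$

Let $J'$ be the set of remaining indices. We keep only $(J',\widehat W)$ and forget the revealed labels. Let $\pi'$ be the conditional law of $f$ given this pair.

Condition on $J'$, which is independent of $f$. Let $(W',v',K')$ be optimal for $\Delta_\lambda(\pi',J')$. In (7) for $(\pi,J)$, use the variable $(\widehat W,W')$, the numbers $K_{\widehat W}+K'_{W'}$, and the vectors equal to $v'_{W'}$ on $J'$ and to $v_{\widehat W}$ elsewhere. The mean of $\pi'$ minimizes the mean squared distance on $J'$, so
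$$\Delta_\lambda(\pi,J)\ge\mathbf E\big\{S_{\widehat W}+\Delta_\lambda(\pi',J')\,\big|\,J'\big\}.$$
With (10), this yields $\mathbf E\Delta_\lambda(\pi',J')\le2\delta G_\lambda(\pi,J)$.

Now put $\lambda'=\lambda/(1-p)$. By (8), the optimal partition for $(\pi',J')$ at $\lambda'$ has entropy at most $G_{\lambda'}/\lambda'$. Using that partition at $\lambda$ gives $\Delta_\lambda(\pi',J')\ge pG_{\lambda'}(\pi',J')$. Hence
$$\mathbf EG_{\lambda'}(\pi',J')\le G_\lambda(\pi,J)/2.$$

Given $f$ and the retained information, the labels on $J'$ are still independent with means $f_i$. We may therefore iterate, starting from $\lambda=64/p^3$. Over $j_0$ rounds, $\lambda$ at most doubles. Write $\pi$ and $\lambda$ now for the final prior and parameter. Then $\mathbf E\Delta_\lambda(\pi,J_*)\le N2^{-j_0}\le N^{-3}$.

We announce the signs of the mean of $\pi$. The conditional expected loss is $\sum_{i\in J_*}r_\pi(x_i)$. The event $\Delta_\lambda>N^{-2}$ has probability at most $1/N$, so it contributes at most $1$ to the expectation in (6).

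*Step 4: from a small potential to concentration.* Suppose that $\Delta_\lambda(\pi,J_*)\le N^{-2}$, and restrict all vectors to $J_*$. Put $\tau(s)=\lambda(s+2\log N+1)$. Repeatedly remove from the support of $\pi$ a nonempty set $A$ on which
$$\langle u,f-m\rangle\ge\sqrt{\tau(\log(1/\pi(A)))}$$
for some unit vector $u$. The measure $\pi$ and its mean $m$ are not updated. Stop when no such set remains. Let the removed sets $A_j$ have directions $u_j$, thresholds $\sqrt{\tau_j}$ and total probability $P$.

In (7), let $W=j$ on $A_j$, with $v_j=m+\sqrt{\tau_j}\,u_j$ and $K_j=\log(N^2/\pi(A_j))$. Elsewhere let $W=0$, with $v_0=m$ and $K_0=-\log(1-N^{-2})$. The integrand is at least $\tau_j-\lambda K_j=\lambda$ on $A_j$, and at least $-2\lambda N^{-2}$ elsewhere. Thus $P\le3N^{-2}$.

Let $\tilde\pi$ be $\pi$ conditioned on the remaining functions, and let $\tilde m$ be its mean. Passing to $\tilde\pi$ changes $\sum_ir_\pi(x_i)$ by at most $NP\le1$, and $\|\tilde m-m\|\le2P\sqrt N\le2$. By the stopping rule, the remaining functions with $\langle u,f-m\rangle\ge\sqrt{\tau(s)}$ have $\pi$-probability less than $e^{-s}$. Therefore
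$$\tilde\pi\big\{\langle u,f-\tilde m\rangle\ge2+\sqrt{\tau(s+1)}\big\}\le e^{-s-1}/(1-P)\le e^{-s}.$$
Since $\lambda\le C\log^3N$, the prior $\tilde\pi$ is concentrated if $C_0$ is large enough. The lemma now follows from (6). □

For nonnegative vectors, subgaussian tails control the overlap of two independent copies.

**Lemma 3** *Let $v$ be a bounded random vector with at most $N$ coordinates, all nonnegative. Suppose that $\mathbf P\{\langle u,v\rangle>B\sqrt{1+s}\}\le e^{-s}$ for all nonnegative unit vectors $u$ and all $s\ge0$. If $v'$ is an independent copy, then*
$$\mathbf E\exp\Big(\frac{\langle v,v'\rangle}{6eB^2\log N}\Big)\le2.$$

**Proof.** Fix $k\ge1$ and let $T=\mathbf Ev^{\otimes k}$, so that
$$\|T\|^2=\mathbf E\langle v,v'\rangle^k=\mathbf E\langle T,v^{\otimes k}\rangle.$$
For a word $I$ of at most $k$ indices, let $T_I$ be the Euclidean norm of the entries of $T$ whose indices begin with $I$. Let $v_I$ be the product of the corresponding coordinates of $v$. For $|I|<k$ we can write $(T_{Ii})_i=T_Iu_I$, where $u_I$ is a nonnegative unit vector.

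Put $U=\max_I\langle u_I,v\rangle$, a maximum of at most $N^k$ terms. Because $v\ge0$,
$$\sum_{|I|=j+1}T_Iv_I=\sum_{|I|=j}T_Iv_I\langle u_I,v\rangle\le U\sum_{|I|=j}T_Iv_I\qquad(0\le j<k).$$
Thus $\langle T,v^{\otimes k}\rangle\le U^k\|T\|$. Taking expectations gives $\|T\|\le\mathbf EU^k$, and so $\|T\|^2\le\mathbf EU^{2k}$.

By the union bound, $U^2$ is stochastically dominated by $B^2(1+k\log N+\zeta)$, where $\zeta$ is standard exponential. Minkowski's inequality gives
$$\mathbf E\langle v,v'\rangle^k\le(3B^2k\log N)^k\le k!\,(3eB^2\log N)^k.$$
Summing the exponential series completes the proof. □

A concentrated prior may have a large mean, in which case it violates (2). The last lemma selects points and reweights the prior so that the mean becomes small while both signs remain present.

**Lemma 4** *Let $\pi$ be concentrated on at most $N$ points $x_i$. Suppose that there is a set of at most $e^h$ sign vectors which contains, for each $f\in\mathcal F$, a vector $\sigma=\sigma(f)$ with $\sigma_if_i\ge-\gamma$ for all $i$. Put $B^2=\Lambda(1+h+2\log N)+N\gamma^2$. Then*
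$$\frac1N\sum_ir_\pi(x_i)\le\frac2N+\gamma+C\,\omega\Big(\frac N{B^2\log N}\Big)\log N.$$

**Proof.** Reversing the sign of a coordinate does not affect $|f|$, $r_\pi$ or (4), so we may assume that $m_i\ge0$ for all $i$. Let $\pi^\sigma$ be the law of $f$ given $\sigma(f)=\sigma$, and put
$$a_i=\mathbf E_\pi(f_i)_+,\qquad b_i^\sigma=\mathbf E_{\pi^\sigma}(f_i)_-.$$
Then $r_\pi(x_i)=\mathbf Eb_i^\sigma\le a_i$ and $m_i\le a_i$.

Call $\sigma$ *frequent* if its probability is at least $e^{-h}/N$. If $\sigma_i=-1$, then $\mathbf E_{\pi^\sigma}f_i\le\gamma-b_i^\sigma$. By (5), every frequent $\sigma$ therefore satisfies
$$\sum_{i:\,\sigma_i=-1}(m_i+b_i^\sigma)^2\le4B^2. \tag{11}$$

Write $F=\sum_ir_\pi(x_i)=\mathbf E\sum_ib_i^\sigma$. We may assume $F>2+N\gamma$. Discard the pairs $(\sigma,i)$ for which $\sigma$ is not frequent, or $\sigma_i=1$, or $a_i\le1/N$. These contribute at most $1$, $N\gamma$ and $1$, respectively.

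Group the remaining pairs by the least $q\in\{1,2,4,\dots\}$ such that $b_i^\sigma\le qa_i$. Since $q\le2N$, some group contributes
$$F'\ge(F-2-N\gamma)/(C\log N).$$
Fix this $q$. Let $J^\sigma$ be the set of $i$ for which $(\sigma,i)$ is in the group, and put $p_i=\mathbf P\{i\in J^\sigma\}$. We claim that
$$p_i\le2/q,\qquad \|m\|_{J^\sigma}^2\le16B^2/q^2. \tag{12}$$
For $q=1$, the first bound is trivial and the second follows from (11). For $q\ge2$, we have $b_i^\sigma>qa_i/2$ on $J^\sigma$. The first bound then follows from $\mathbf Eb_i^\sigma\le a_i$, and the second from $m_i\le a_i$ and (11).

Draw $q$ independent copies $\sigma^1,\dots,\sigma^q$ of $\sigma$, and put
$$J=\bigcup_{j=1}^qJ^{\sigma^j},\qquad\nu=\frac\pi2+\frac1{2q}\sum_{j=1}^q\pi_j.$$
Here $\pi_j=\pi^{\sigma^j}$ if $\sigma^j$ is frequent, and $\pi_j=\pi$ otherwise. By (12), $\|m\|_J\le4B$.

If $i\in J^{\sigma^j}$, then $\mathbf E_\nu(f_i)_-\ge b_i^{\sigma^j}/(2q)$, and also $\mathbf E_\nu(f_i)_+\ge a_i/2\ge b_i^{\sigma^j}/(2q)$. Using the first such $j$ for each $i$, we find
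$$\mathbf E\sum_{i\in J}r_\nu(x_i)\ge\sum_i\mathbf E\{b_i^\sigma I_{\{i\in J^\sigma\}}\}\,\frac1{2q}\sum_{j=1}^q(1-p_i)^{j-1}\ge\frac{F'}{16}.$$
The last step holds because at least $q/4$ terms of the inner sum are at least $1/2$. Fix an outcome for which $\sum_{i\in J}r_\nu(x_i)\ge F'/16$.

Let $u$ be a nonnegative unit vector supported on $J$, and write $u\sigma$ for the coordinatewise product. Since $|f_i|\le\sigma_i(f)f_i+2\gamma$,
$$\langle u,|f|\rangle\le\langle u\sigma(f),f-m\rangle+\|m\|_J+2\gamma\sqrt N\le\langle u\sigma(f),f-m\rangle+6B.$$
The first term on the right exceeds $B\sqrt{1+s}$ with probability at most $e^{-s}$ under each component of $\nu$. For $\pi$, this follows from (4) and a union bound over the sign vectors. For $\pi^\sigma$ with $\sigma$ frequent, it is the conditional form of (4).

Lemma 3 thus applies to $(|f_i|)_{i\in J}$ under $\nu$, with $7B$ in place of $B$. It shows that $\nu$ and $\mu=N^{-1}\sum_{i\in J}\delta_{x_i}$ satisfy (2) with $t=N/(CB^2\log N)$. Hence $\omega(t)\ge F'/(16N)$, and (3) finishes the proof. □

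**Proof of Theorem 1.** The lower bound is Lemma 1 with $f_0=0$.

For the upper bound we use [2, Theorem 12]. It states that if a class of partial binary functions on at most $N$ points has VC dimension at most $d$, then some set of at most $\exp(Cd\log^2N)$ total functions contains an extension of each of them. Here a set counts as shattered if all sign patterns are realized by functions defined throughout it.

Apply this to the sign of $f$, left undefined where $|f|<\gamma$. The hypothesis of Lemma 4 then holds with $h=Cd\log^2N$, and
$$\frac N{B^2\log N}\ge c\min\Big(\frac n{d\log^6n},\ \frac1{\gamma^2\log n}\Big).$$
By (3), the value of $\omega$ in Lemma 4 is at most $C\omega(n/(d\log^6n))+C\gamma\sqrt{\log n}$. Lemma 2 and $\gamma\ge1/n$ give the theorem. □

**Proof of Corollary 1.** If no point receives both a positive and a negative value from $\mathcal F$, then $\omega$ and $R_n$ vanish. Otherwise take such a point $x$, the uniform prior on two functions with opposite signs at $x$, and $\mu=n^{-1}(\log2)\delta_x$. This gives $\omega(n)\ge c/n$, with $c$ depending on $\mathcal F$. Now apply Theorem 1 with $\gamma=1/n$, and use (3). □

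## 5 Proof of Theorem 2

In the construction, the negative values of $f$ lie in a set determined by a hidden key. In one class the key cannot be learned from the sample. In the other it is also encoded in the magnitudes of the positive values. Constants in this section may depend on $k$.

Let $\ell$ be a large integer, and put
$$M=\ell^4,\qquad\epsilon=\ell^{-k},\qquad n=M/\epsilon^2.$$
Write $[M]=\{1,\dots,M\}$, and call the elements $T$ of $\{1,\dots,2^\ell\}$ *keys*.

**Lemma 5** *For large $\ell$ there are sets $U_T\subset[M]$ and functions $w_T:[M]\to\{1,2\}$ with the following properties.*

*(i) $|U_T|\le2\ell^2$, and $|U_T\cap U_{T'}|\le\ell$ for $T\ne T'$. Every point of $[M]$ belongs to at least a fraction $1/(2\ell^2)$ of the sets.*

*(ii) For every $S\subset[M]$, fewer than $M$ keys satisfy $|U_T\cap S|>8(|S|/\ell^2+\ell)$.*

*(iii) For every $S\subset[M]$ with $|S|\ge\ell^3$ and every $w:[M]\to\{1,2\}$, there are fewer than $M$ keys for which $w_T$ differs from $w$ at no more than $|S|/4$ points of $S$.*

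**Proof.** Put each point in each $U_T$ with probability $\ell^{-2}$, and choose each value $w_T(x)$ uniformly, all independently. By Chernoff bounds and the union bound, (i) fails with probability at most
$$2^\ell e^{-c\ell^2}+4^\ell/\ell!+Me^{-c2^\ell/\ell^2}.$$

A binomial variable exceeds $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. A union bound over $S$ and over sets of $M$ keys shows that (ii) fails with probability at most $2^M(2^\ell2^{-8\ell})^M$. Similarly, by Hoeffding's inequality, (iii) fails with probability at most $4^M(2^\ell e^{-\ell^3/8})^M$. All three bounds tend to zero. □

For each key $T$ and each $A\subset U_T$, define two functions on $[M]\cup\{x_0\}$. Both vanish at $x_0$ and equal $-\epsilon$ on $A$. On $[M]\setminus A$, the first equals $\epsilon/\ell$ and the second equals $\epsilon w_T/\ell$. Let $\mathcal F_\ell$ and $\mathcal G_\ell$ consist of the functions of the first and second kind, respectively. These classes are $2$-equivalent.

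**Lemma 6** *For large $\ell$, $R_n^\circ(\mathcal F_\ell)\ge c\,\epsilon\,\ell^{-5/2}/\log\ell$.*

**Proof.** Let $\mu$ be uniform on $[M]$. Let $f_0=\epsilon/\ell$ on $[M]$ and $f_0(x_0)=0$. Choose $T$ uniformly, and put each point of $U_T$ in $A$ independently with probability $\theta=1/(10\sqrt\ell)$. Then
$$n\int|f-f_0|\,|f'-f_0|\,d\mu=(1+1/\ell)^2|A\cap A'|\le2|A\cap A'|.$$
By (i),
$$\mathbf Ee^{2|A\cap A'|}\le\mathbf Ee^{7\theta^2|U_T\cap U_{T'}|}\le2^{-\ell}e^{0.14\ell}+e^{0.07}\le2.$$
At every point of $[M]$ we have $\mathbf Ef_-\ge\epsilon\theta/(2\ell^2)$ and $\mathbf Ef_+\ge\epsilon/(2\ell)$. Lemma 1 gives the claim. □

**Lemma 7** *For large $\ell$, $R_n(\mathcal G_\ell)\le C\epsilon\,\ell^{-3}\log^5\ell$.*

**Proof.** Let $\pi$ be a prior on $\mathcal G_\ell$ that is concentrated on at most $N=n+1$ points. Let $n_x$ be the multiplicity of $x$ among these points. By Lemma 2, it suffices to prove
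$$\sum_{x\in[M]}n_xr_\pi(x)\le C\epsilon^{-1}\ell\log^5\ell. \tag{13}$$
Fix a representation $(T,A)$ of each function. Let $\pi_T$ be the probability of the key $T$, and put $\phi=f/\epsilon$. Group the points into the sets
$$S=\{x\in[M]:\rho\le n_x\epsilon^2<2\rho\},\qquad\rho=\epsilon^2,2\epsilon^2,4\epsilon^2,\dots$$
At most $C\log\ell$ of these sets are nonempty.

Suppose first that $\rho\ge8\Lambda\log N$, and let $x\in S$. Apply (4) with $s=\log N$ to the normalized indicator of the copies of $x$ and to its negative. It follows that $|\phi(x)-\mathbf E\phi(x)|\le1/2$ with probability at least $1-2/N$. An interval of length one cannot contain both $-1$ and a positive number, so $r_\pi(x)\le2/N$. All such points together contribute at most $2$ to (13).

Now fix a group with $\rho<8\Lambda\log N\le C\log^4\ell$. To obtain (13), it is enough to show that
$$\frac\rho\epsilon\sum_{x\in S}r_\pi(x)\le C\ell\log^4\ell. \tag{14}$$

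Let $\phi^T$ be the mean of $\phi$ given the key $T$. If $0<\pi_T\le1/2$, let $\bar\phi^T$ be its mean given that the key is different from $T$. By (i),
$$\sum_{x\in U_T\cap S}\bar\phi^T(x)\ge-\ell,\qquad\sum_{x\in U_T\cap S}\phi^T(x)\le4\ell-\mathbf E\{|A\cap S|\,\big|\,T\}.$$
By (5), $\rho\|\phi^T-\bar\phi^T\|_S^2\le C\Lambda\log(N/\pi_T)$, where each point of $S$ is counted once. The Cauchy–Schwarz inequality gives
$$\rho\,\mathbf E\{|A\cap S|\,\big|\,T\}\le5\rho\ell+C\sqrt{\Lambda\rho\,|U_T\cap S|\log(N/\pi_T)}.$$

If some key $T_0$ has probability above $1/2$, we use $r_\pi\le2\epsilon/\ell$ on $U_{T_0}$. At all other points we use $r_\pi(x)\le\epsilon\,\mathbf P\{x\in A\}$, to which such a key contributes nothing. In either case,
$$\frac\rho\epsilon\sum_{x\in S}r_\pi(x)\le9\rho\ell+C\sum_T\pi_T\sqrt{\Lambda\rho\,|U_T\cap S|\log(N/\pi_T)}.$$
For a set $\mathcal T$ of keys, $\sum_{T\in\mathcal T}\pi_T\log(1/\pi_T)\le1+\log|\mathcal T|$. By Cauchy–Schwarz, the contribution of $\mathcal T$ to the last sum is at most
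$$\Big(\Lambda\big(1+\log(N|\mathcal T|)\big)\sum_{T\in\mathcal T}\pi_T\,\rho\,|U_T\cap S|\Big)^{1/2}. \tag{15}$$
In particular, any set of at most $M$ keys contributes at most $C\ell\log^4\ell$. We distinguish two cases.

Suppose that $\rho|S|\le\ell^3\log^5\ell$. By (ii), with fewer than $M$ exceptions, the keys satisfy $\rho|U_T\cap S|\le C\ell\log^5\ell$. For these keys (15) is at most $C\ell\log^4\ell$, and (14) follows.

Suppose instead that $\rho|S|>\ell^3\log^5\ell$. Then $|S|\ge\ell^3$. The keys with $\pi_T<4^{-\ell}$ have total probability at most $2^{-\ell}$, so by (15) they contribute at most $C$. For any two other keys, (5) gives $\rho\|\phi^T-\phi^{T'}\|_S^2\le C\Lambda\ell$. Outside $U_T$ we have $\phi^T=w_T/\ell$. Thus $w_T$ and $w_{T'}$ differ at no more than
$$4\ell^2+C\Lambda\ell^3/\rho\le|S|/4$$
points of $S$. By (iii), there are fewer than $M$ such keys, and (14) follows again. □

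**Proof of Theorem 2.** Take $\ell_1$ large and put $\ell_{j+1}=\ell_j^5$. Place the constructions for the $\ell_j$ on disjoint blocks with a common neutral point, and extend each function by zero outside its block. Let $\mathcal F=\bigcup_j\mathcal F_{\ell_j}$ and $\mathcal G=\bigcup_j\mathcal G_{\ell_j}$. These classes are $2$-equivalent.

A set counted by $V_\gamma$ lies in a single block. The all-positive pattern forces $\gamma\le2\ell_j^{-k-1}$, and the all-negative pattern shows that the set has at most $2\ell_j^2$ points. Hence $V_\gamma\le8\gamma^{-2/(k+1)}$ for both classes.

Fix $\ell=\ell_j$ and $n=\ell^{4+2k}$. Lemma 6 gives $R_n^\circ(\mathcal F)\ge c\ell^{-k-5/2}/\log\ell$.

For $\mathcal G$ we define a rule separately on each block. Only the block of the true function contributes to the excess risk.

- On block $j$, use the rule of Lemma 7, treating every feature outside the block as $x_0$.
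- On later blocks, predict $-1$. This costs at most $2\ell^{-5(k+1)}\le\ell^{-k-3}$.
- On an earlier block $i$, take the majority of the observed labels at each point. By the Chernoff bound, and since $|f|\ge\ell_i^{-k-1}$ there, this costs at most
$$\sum_x\mu(x)|f(x)|e^{-n\mu(x)f(x)^2/2}\le\ell_i^{k+5}/n\le\ell^{-k-3}.$$

Thus $R_n(\mathcal G)\le C\ell^{-k-3}\log^5\ell$. Also $R_n(\mathcal G)>0$ by Theorem 1, since some point receives values of both signs. The ratio $R_n^\circ(\mathcal F)/R_n(\mathcal G)$ is therefore at least $c\sqrt\ell/\log^6\ell$, and $\sqrt\ell=n^{1/(8+4k)}$. □
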